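\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\def\R{\mathbb{R}}
\def\ve{\varepsilon}
\def\Vol{\mathrm{Vol}}
\def\dv{\mathrm{div}\,}
\def\LL{{\bf L}}
\def\FF{\mathfrak{F}}
\def\pf{\noindent{\bf Proof.} }
\def\qed{\hfill$\square$\medskip}
\newcommand{\step}[1]{\medskip\noindent{\bf #1.} }

\begin{document}
\title{\bf Covering numbers for multidimensional conservation laws with bounded entropy production}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to a factor $\ve^{-o(1)}$, the $\ve$-entropy in $\LL^1$ of the set of bounded weak solutions of a scalar conservation law in $d$ space dimensions whose positive entropy production is at most $V$. For every smooth flux of finite type, and uniformly in $V\ge0$, it is $\ve^{-D}(1+V/\ve^2)^{d+1}$, where $D$ is an explicit integer determined by the flux.
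\end{abstract}

\section{Introduction}

Kolmogorov and Tikhomirov \cite{KT} measured the size of a compact set by the number of bits that identify its elements to a given accuracy.

\begin{definition}
Let $E$ be a precompact subset of a metric space $X$. Its $\ve$-entropy $\mathcal H_\ve(E\,|\,X)$ is the base $2$ logarithm of the least number of sets of diameter at most $2\ve$ that cover $E$.
\end{definition}

Lax \cite{Lax} proposed to compute this quantity for sets of solutions of a conservation law
\begin{equation}\label{CL}
u_t+\mathrm{div}_x f(u)=0,\qquad x\in\R^d,
\end{equation}
as a benchmark for the resolution of numerical methods. For $d=1$ and a uniformly convex flux, the entropy solutions at a positive time have $\ve$-entropy of order $1/\ve$ \cite{DG,AGN1}. Degenerate fluxes were treated in \cite{AGN2,CDN} and numerical solutions in \cite{ABC}, again for $d=1$. Dutta and Nguyen \cite{DN} proved that a bounded set of $BV$ functions of $n$ variables has $\ve$-entropy of order $\ve^{-n}$. Bounds of this type govern convex Hamilton--Jacobi equations in any dimension \cite{ACN,BDN,BN}. They do not apply to (\ref{CL}) for $d\ge2$, because its solutions do not become $BV$ \cite{Ju,CHJ}.

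For (\ref{CL}), the natural substitute for the total variation is the entropy production. Weak solutions with finite entropy production, or quasi-solutions, are the setting of the kinetic regularity theory \cite{LPT,DOW,GP,Ma}. The positive part of the production measures how badly the entropy condition fails. It is also, up to a weight, the cost functional in the large deviation theory of these equations \cite{BBMN}. The upper bounds on $\ve$-entropy available for this class come from Sobolev embeddings. For the Burgers flux $f'(u)=(u,u^2,\dots,u^d)$, the estimate of \cite{LPT} gives $\ve^{-(d+1)(2d+1)-o(1)}$ in space-time. When $d=1$ this is $\ve^{-6-o(1)}$, and the Sobolev exponent behind it cannot be improved \cite{DW}.

In this paper we find the correct exponent in every dimension and for every size of the production. Let $\mathcal Q_V$ be the set of weak solutions with $|u|\le M$ and positive entropy production at most $V$. We prove that, locally in space-time and uniformly in $V\ge0$,
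\[
\mathcal H_\ve(\mathcal Q_V\,|\,\LL^1)=\ve^{-D+o(1)}\Big(1+\frac V{\ve^2}\Big)^{d+1},
\]
where
\begin{equation}\label{D}
D=\frac{d(d+1)}2+\max_{|v|\le M}\ \mathrm{ord}_v\det\big(f'',f''',\dots,f^{(d+1)}\big)
\end{equation}
and $\mathrm{ord}_v$ is the order of vanishing at $v$. For fixed $V>0$ the exponent is $D+2(d+1)$, which equals $5$ for the one-dimensional Burgers equation. For $V=0$ it is $D$, which answers Lax's question at the level of exponents. The formula also locates the transition. A violation of the entropy condition of size $V\le\ve^2$ does not change the exponent at accuracy $\ve$, while a violation of size $\ve^{2-a}$ raises it by $a(d+1)$. The precise statement is Theorem \ref{main} in Section 4.

The upper estimate has two parts. Section 3 shows that an entropy solution oscillates by at most $\delta$ on most cells of a shape adapted to $\delta$ and to its local value. Section 4 treats solutions that violate the entropy condition. These satisfy neither the $\LL^1$ contraction nor a maximum principle. We truncate them on smaller and smaller cells, and show that the source terms created by truncation are paid for by the positive production.

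Several ingredients come from earlier work. The anisotropic scaling and De Giorgi's method were brought to (\ref{CL}) by Silvestre \cite{Si}, and compensated integrability by Serre and Silvestre \cite{Se,SS}. Monotone families of solutions, like our quantiles, appear in Brenier's formulation \cite{Br}. The lower estimate combines the counting argument of \cite{DN} with small waves as in \cite{Ju} and with the stepped surfaces familiar from lozenge tilings.

\section{Notations and preliminaries}

We use the following notation:
\begin{itemize}
\item $B_R$ is the open ball of radius $R$ centered at the origin, and $\Vol$ is Lebesgue measure;
\item $\chi_X$ is the characteristic function of $X$, and $u\vee w$, $u\wedge w$ are the maximum and minimum;
\item $\theta X$ is the concentric dilate of an interval or ellipsoid $X$;
\item the \emph{overlap} of a family of sets is the largest number of them containing one point;
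\item $C$ and $c$ are positive constants that may change from line to line.
\end{itemize}
We normalize $M=1$ and write (\ref{CL}) as $\dv F(u)=0$, with $z=(t,x)$ and $F(v)=(v,f(v))$. More generally, let $F:[-1,1]\to\R^N$ be any smooth map. We put $b=F'$ and call $b$ the flux. For $u:\Omega\to[-1,1]$ and $v\in[-1,1]$, define the distribution
\[
T_v=T_v[u]=\dv\big[\chi_{\{u>v\}}(F(u)-F(v))\big].
\]
It satisfies the kinetic equation $b(v)\cdot\nabla\chi_{\{u>v\}}=-\partial_vT_v$.

\begin{definition}
The function $u$ has \emph{defects} $(\sigma,\mu)$ if $\sigma$ and $\mu_v$ are nonnegative measures on $\Omega$, $\mu=\int_{-1}^1\mu_v\,dv$, and
\[
|\dv F(u)|\le\sigma,\qquad T_v\le\sigma+\mu_v\quad\hbox{for a.e. }v.
\]
It is an \emph{entropy solution} if it has defects $(0,0)$. In that case we write $m_v=-T_v\ge0$ and $m=m[u]=\int m_v\,dv$.
\end{definition}

Thus a weak solution has positive entropy production $\int T_v^+(\Omega)\,dv\le V$ exactly when it has defects $(0,\mu)$ with $\mu(\Omega)\le V$.

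Let $\varphi\in C_c^1(U)$ with $0\le\varphi\le1$. We have $|T_v|\le2(\sigma+\mu_v)-T_v$, and $T_v-\dv F(u)$ is the divergence of a bounded field supported in $\{u<v\}$. Hence, for a.e. $v$,
\begin{equation}\label{mass}
\int\varphi\,d|T_v|\le3\sigma(U)+2\mu_v(U)+C\|\nabla\varphi\|_\infty\min\big\{\Vol(U\cap\{u>v\}),\Vol(U\cap\{u<v\})\big\}.
\end{equation}
For an entropy solution one has, more precisely,
\begin{equation}\label{mv}
\int\varphi\,dm_v=\int\!\!\int_v^1\chi_{\{u>w\}}\,b(w)\cdot\nabla\varphi\,dw\,dz=\int\!\!\int_{-1}^v\chi_{\{u\le w\}}\,b(w)\cdot\nabla\varphi\,dw\,dz.
\end{equation}

\medskip\noindent{\bf Cells.} A flux has \emph{type $n$} if $b(v),b'(v),\dots,b^{(n)}(v)$ span $\R^N$ for every $v$. A \emph{compact family} $\FF$ is a compact subset of $C^\infty([-1,1],\R^N)$ consisting of fluxes of type $n$. All constants will be uniform over such a family. The model is the Burgers flux $b^*(v)=(1,v,\dots,v^n)$, with $N=n+1$.

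For an interval $I=[\bar v-\delta,\bar v+\delta]\subset[-1,1]$, consider the ellipsoid
\[
E(I)=\Big\{\sum_{k=0}^n\xi_k\,\frac{\delta^k b^{(k)}(\bar v)}{k!}\ :\ |\xi|<1\Big\}.
\]
Let $A_I$ be a linear map with $A_IB_1=E(I)$. When $N=n+1$ we take the matrix with columns $\delta^kb^{(k)}(\bar v)/k!$. Put $b_I(v)=A_I^{-1}b(\bar v+\delta v)$. Clearly $B_{c\delta^n}\subset E(I)\subset B_C$. Taylor's formula then gives
\begin{equation}\label{comp}
E(I')\subset C_RE(I)\quad\hbox{if }I'\subset RI,\qquad\qquad b_I=\Pi_Ib^*+O(\delta)\quad\hbox{in every }C^k.
\end{equation}
Here $\Pi_I$ is a matrix mapping the unit ball of $\R^{n+1}$ onto $B_1$, and it is the identity when $N=n+1$. In particular, the fluxes $b_I$ with $b\in\FF$ again lie in a compact family.

An \emph{$(r,\delta)$-cell} is a set $Q=z+rE(I)$ with $0<r\le1$ and $I$ of half-length $\delta$. We call $r$ its radius and $I$ its window. The cell is \emph{flat} for $u$ if $Q\subset\Omega$ and $u\in I$ a.e. in $Q$. In that case the blow-up
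\[
u_Q(\zeta)=\frac{u(z+rA_I\zeta)-\bar v}{\delta},\qquad\zeta\in B_1,
\]
takes values in $[-1,1]$. We regard it as associated with the flux $b_I$. A change of variables shows that it has defects $(\tilde\sigma,\tilde\mu)$ with
\begin{equation}\label{scale}
\tilde\sigma(B_1)=\frac r\delta\,\frac{\Vol(B_1)}{\Vol(Q)}\,\sigma(Q),\qquad
\tilde\mu(B_1)=\frac r{\delta^2}\,\frac{\Vol(B_1)}{\Vol(Q)}\,\mu(Q).
\end{equation}
The measure $m$ scales like $\mu$. So (\ref{mass}) gives, for a flat cell of an entropy solution,
\begin{equation}\label{mQ}
m(\tfrac12Q)\le C\delta^2\,\Vol(Q)/r.
\end{equation}

Let $\rho_\delta(z)=\rho_\delta[u](z)$ be the largest $r$ for which some $(r,\delta)$-cell centered at $z$ is flat, or $0$ if there is none. It is upper semicontinuous in $(u,z)\in\LL^1\times\Omega$.

\begin{lemma}\label{cells}
Let $Q=z+rE(I)$ be a flat $(r,\delta)$-cell, and let $\Omega$ be bounded.
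\begin{itemize}
\item[(i)] $\rho_\delta\ge r/2$ on $\frac12Q$, and $\rho_\delta\le C\rho_\delta(z)$ on $Q$.
\item[(ii)] $\rho_{\delta\delta'}(z+rA_I\zeta)\ge r\rho_{\delta'}[u_Q](\zeta)$. Also $\rho_{\delta'}\ge\rho_\delta/C_R$ if $\delta\le\delta'\le R\delta$.
\item[(iii)] Given $0<\theta<1$, any family of flat $(r,\delta)$-cells has a finite subfamily, of overlap at most $C_\theta$, whose $\theta$-dilates cover all the centers.
\item[(iv)] If a measure $\nu$ satisfies $\nu(Q')\ge a\Vol(Q')$ for all $Q'$ in such a family, then the union $X$ of the family satisfies $\Vol(X)\le C\nu(X)/a$.
\end{itemize}
\end{lemma}
\pf Two flat cells that meet have intersecting windows. If these windows have equal length, the two shapes are comparable by (\ref{comp}). This and convexity give (i). Part (ii) follows from the definitions and (\ref{comp}). For (iii), take a maximal subfamily whose $\theta/C$-dilates are disjoint, and compare volumes. For (iv), take a maximal disjoint subfamily; its $C$-dilates cover $X$.\qed

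\medskip\noindent{\bf Quoted results.} We use the following three facts.
\begin{itemize}
\item[(A)] \emph{Velocity averaging} \cite{LPT,TT}. Let $b\in\FF$, so that the set $\{v:|b(v)\cdot\xi|<a\}$ has measure at most $Ca^{1/n}$ for all unit vectors $\xi$ \cite[Proposition 2.6]{Si}. Suppose that $|g|\le1$ and $b(v)\cdot\nabla g=\partial_v\omega$ on $\Omega\times(-1,1)$, where $\omega$ is a measure. Then, for $\psi\in C_c^\infty(-1,1)$, the average $\int g\psi\,dv$ is bounded in $W^{s,1}_{loc}$ for some $s>0$, in terms of $\FF$, $\psi$ and the local mass of $\omega$.
\item[(B)] \emph{Compensated integrability} \cite{Se}. If $\mathbf A$ is a bounded, compactly supported field of positive semidefinite symmetric matrices on $\R^N$, $N\ge2$, and its row-wise divergence is a finite measure, then
$\int(\det\mathbf A)^{1/(N-1)}\le C_N\|\mathrm{Div}\,\mathbf A\|^{N/(N-1)}$.
\item[(C)] \emph{Doubling of variables} (\cite{Kr}, \cite[Lemma 2.2]{Si}). If $u,w$ are entropy solutions, then
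\[
\nu[u,w]:=-\dv F(u\vee w)=\dv F(u\wedge w)=-\dv\big[\chi_{\{u>w\}}(F(u)-F(w))\big]\ \ge0.
\]
Moreover $u\vee w$ is an entropy subsolution and $u\wedge w$ an entropy supersolution. So both are entropy solutions if $\nu[u,w]=0$.
\end{itemize}

By (A) and (\ref{mass}), a sequence of pairs $(b_j,u_j)$ on $B_1$, with $b_j\in\FF$ and defects tending to zero in mass, has a subsequence that converges in $\FF\times\LL^1(B_1)$ to a flux and an entropy solution. We refer to this simply as \emph{compactness}.

The last lemma of this section extends \cite[Theorem 6.1]{Si} to nonzero defects. The exponent larger than one will be essential in Section 4.

\begin{lemma}\label{DG}
Let $N\ge2$, $a>0$, and let $U'\Subset U$ be bounded open sets. There are $\eta,C>0$ with the following property. If $u$ has defects $(\sigma,\mu)$ for a flux in $\FF$, and $\Vol(U\cap\{u>v_0\})\le\eta$, then
\[
\Vol(U'\cap\{u>v_0+a\})\le CP^{N/(N-1)},\qquad P=\sigma(U)+\mu(U).
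\]
The same holds for $\{u<v_0\}$ and $\{u<v_0-a\}$.
\end{lemma}
\pf We may assume $-1\le v_0<1-a$. Put $v_k=v_0+\frac a2(1-2^{-k})$. Choose open sets $U=U_0\supset U_1\supset\dots\supset U''\Supset U'$ and cutoffs $\varphi_k\in C^1_c(U_k)$, equal to $1$ on $U_{k+1}$, with $|\nabla\varphi_k|\le C2^k$. Let $\psi_k\ge0$ be a fixed bump function rescaled to $(v_k,v_{k+1})$. Set
\[
y_k=\Vol(U_k\cap\{u>v_k\}),\qquad \mathbf A=\varphi_k\int\psi_k(v)\,\chi_{\{u>v\}}\,b(v)\otimes b(v)\,dv.
\]
Since the rescaled fluxes lie in a compact family, $\det\mathbf A\ge C^{-k-1}$ on $U_{k+1}\cap\{u>v_{k+1}\}$. The $j$-th row of the integral has divergence $\int(\psi_kb_j)'\,T_v\,dv$. So (\ref{mass}) gives $\|\mathrm{Div}\,\mathbf A\|\le C^{k+1}(y_k+P)$, and (B) yields
\[
y_{k+1}\le C^{k+1}(y_k+P)^{N/(N-1)}.
\]
If $y_k>P$ for all $k$ and $y_0$ is small, this forces $y_k\to0$. In every case, therefore, $\Vol(U''\cap\{u>v_0+a/2\})\le P$. One more step of the same kind, from $(U'',v_0+a/2)$ to $(U',v_0+a)$, gives the claim. For the other direction, replace $\chi_{\{u>v\}}$ by $\chi_{\{u\le v\}}$.\qed

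Taking $P=0$ we obtain a semicontinuity property. If entropy solutions $(b_j,u_j)$ converge to $(b,u)$, then
\begin{equation}\label{lsc}
\liminf_{j\to\infty}\rho_{2\delta}[u_j](z)\ge\rho_\delta[u](z)/C,
\end{equation}
with $C$ independent of $\delta$.

\section{An oscillation estimate for entropy solutions}

In this section all solutions are entropy solutions $u:B_1\to[-1,1]$.

\begin{theorem}\label{osc}
For every compact family $\FF$ and every $\kappa>0$ there is $C$ such that all solutions with flux in $\FF$ satisfy
\[
\Vol\{z\in B_{3/4}:\rho_\delta(z)<r\}\le Cr^{1-\kappa}\delta^{-\kappa}\qquad\hbox{for }0<r,\delta\le1.
\]
\end{theorem}

We begin with two reductions. First, every class of solutions considered below is stable under restriction to a smaller ball and isotropic rescaling. So an estimate on $B_{1/2}$ implies the same estimate on any $B_R$ with $R<1$. We use this without comment.

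Second, we may assume $N=n+1$. Indeed, the matrix $W=(b,b',\dots,b^{(n)})$ has full rank, so
\[
b^{(n+1)}=\sum_{k\le n}a_kb^{(k)},\qquad a=W^T(WW^T)^{-1}b^{(n+1)}.
\]
The components of $b$ are thus independent solutions of a scalar linear equation of order $n+1$. Complete them to a basis of solutions, using an orthonormal complement of their initial data. This gives a flux $\hat b$ with values in $\R^{n+1}$ and nonvanishing Wronskian, and these fluxes lie in a compact family. The function $\hat u(z,z')=u(z)$ is a solution for $\hat b$, and its flat cells project onto flat cells of $u$.

From now on $N=n+1$. The coordinates are $z_0,\dots,z_n$, and $e_n$ is the last basis vector.

\begin{lemma}\label{small}
There is $\theta>0$ such that, for every $\delta\in(0,1]$, there is $\eta>0$ for which $m(B_{1/2})\le\eta$ implies $\rho_\delta(0)\ge\theta$. Consequently,
\begin{equation}\label{crude}
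\Vol\{z\in B_{1/2}:\rho_\delta(z)<r\}\le C_\delta\,r.
\end{equation}
\end{lemma}
\pf By Lemma \ref{cells}(ii) we may take $\delta$ small. By compactness and (\ref{lsc}), it suffices to prove $\rho_{\delta/2}(0)\ge c$ when $m(B_{1/2})=0$. In that case each set $\{u\le v\}$ is invariant in the direction $b(v)$ within $B_{1/2}$.

Choose $w$ such that $\{|u-w|<\delta/4\}$ has positive measure in every neighborhood of $0$. Let $I$ be a window of half-length $\delta/2$ containing $[w-\delta/2,w+\delta/2]\cap[-1,1]$. Suppose that $w+\delta/2\le1$, and take equally spaced points $w+\delta/4=v_0<\dots<v_n=w+\delta/2$. By (\ref{comp}) and the Vandermonde determinant, every $h\in cE(I)$ can be written as $\sum t_ib(v_i)$ with small $t_i$.

Moving successively along $b(v_0),\dots,b(v_n)$, we find that $u(y)\le v_0$ implies $u(y+h)\le v_n$, for a.e. $y\in B_{1/4}$. Apply Fubini's theorem and let $y\to0$ within $\{u\le v_0\}$. This gives $u\le w+\delta/2$ a.e. in $cE(I)$. The bound is trivial if $w+\delta/2>1$, and the lower bound is symmetric.

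By isotropic rescaling, $\rho_\delta(z)<\theta r$ now implies $m(z+B_{r/2})>\eta r^n$, for $z\in B_{1/2}$ and $r\le1/2$. Integrating in $z$ and using $m(B_{3/4})\le C$ gives (\ref{crude}).\qed

Let $\mathcal U$ be a class of solutions with fluxes in a compact family and with weights $\Lambda(u)\ge1$. Unless otherwise stated the weight is $1$. We call $\mathcal U$ \emph{$s$-regular} if, for every $\kappa>0$,
\[
\Vol\{z\in B_{1/2}:\rho_\delta(z)<r\}\le C_\kappa\Lambda(u)\,r^{1-\kappa}\delta^{-s-\kappa}\qquad(u\in\mathcal U,\ 0<r,\delta\le1).
\]
Equivalently, $\int_{B_{1/2}}\rho_\delta^{-\gamma}\le C_{\gamma,\kappa}\Lambda(u)\delta^{-s-\kappa}$ for all $0<\gamma<1$ and $\kappa>0$.

\begin{lemma}\label{iter}
Let $\mathcal G\subset\LL^1(B_1)$ be a closed, $0$-regular class of solutions for $b^*$, and let $s\ge0$. Call a flat cell $Q$ \emph{$\eta$-bad} if $\mathrm{dist}(u_Q,\mathcal G)>\eta$. Suppose that for each $\eta>0$, all sufficiently small $\delta$ and all $u\in\mathcal U$, the union of the $\eta$-bad $(r,\delta)$-cells in $B_{3/4}$ has volume at most $C_\eta\Lambda(u)\,r\delta^{-s}$. Then $\mathcal U$ is $s$-regular.
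\end{lemma}
\pf Fix $\gamma<1$ and $\kappa>0$, and let $K$ be large. For every flat cell $Q$, (\ref{crude}) gives $\int_{B_{1/2}}\rho_{1/K}[u_Q]^{-\gamma}\le C_K$. We claim that if $\eta$ and $\delta$ are small, depending on $K$, and $Q$ is not $\eta$-bad, then
\begin{equation}\label{gain}
\int_{B_{1/2}}\rho_{1/K}[u_Q]^{-\gamma}\le CK^\kappa,
\end{equation}
with $C$ independent of $K$. Indeed, along any sequence with $\eta,\delta\to0$, the fluxes converge to $b^*$ and a subsequence of the blow-ups converges to some $w\in\mathcal G$. The integrands are uniformly integrable by (\ref{crude}). So by (\ref{lsc}) the upper limit of the integrals is at most $C\int\rho_{1/(2K)}[w]^{-\gamma}\le CK^\kappa$. This proves the claim.

Take $\delta_0$ small and put
\[
\delta_j=K^{-j}\delta_0,\qquad\Omega_j=B_{1/2+2^{-j-3}},\qquad\Phi_j=\int_{\Omega_j}\rho_{\delta_j}^{-\gamma}.
\]
By (\ref{crude}), $\Phi_0\le C_K$. Choose dyadic numbers $r_j=2^{-j}r_0$ so that cells of radius at most $r_j$ centered in $\Omega_{j+1}$ lie in $\Omega_j$. Assign to a.e. $z\in\Omega_{j+1}$ a flat cell of half-length $\delta_j$ centered at $z$, whose radius $r$ is the largest dyadic number not exceeding $\min\{\rho_{\delta_j}(z),r_j\}$. For each $r$, apply Lemma \ref{cells}(iii) with $\theta=1/2$.

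On a selected cell with $r<r_j$ we have $\rho_{\delta_j}\le Cr$. Hence the selected cells satisfy
\[
\sum_Qr_Q^{-\gamma}\Vol(Q)\le C(\Phi_j+2^j).
\]
The same sum over the $\eta$-bad ones is at most $C_\eta\Lambda\delta_j^{-s}\sum_rr^{1-\gamma}$. Lemma \ref{cells}(ii) and (\ref{gain}) therefore give
\[
\Phi_{j+1}\le CK^\kappa(\Phi_j+2^j)+C_K\Lambda\delta_j^{-s}.
\]
If $K$ was chosen with $K^\kappa\ge2C\ge2$, then $\Phi_j\le C_K'\Lambda K^{j(s+3\kappa)}$. Other values of $\delta$ are handled by Lemma \ref{cells}(ii).\qed

Say that two solutions $u,w$ are \emph{compatible} if $\nu[u,w]=0$ on their common domain. Let $\mathcal G_n$ be the class of solutions for $b^*$ that are compatible with $u(\cdot+he_n)$ for every $h\in\R$. This class is closed in $\LL^1(B_1)$.

\begin{lemma}\label{quant}
Suppose that the solutions for $b^*$ with $|D_nu|(B_1)<\infty$ form a $0$-regular class for the weight $1+|D_nu|(B_1)$. Then $\mathcal G_n$ is $0$-regular.
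\end{lemma}
\pf Let $u\in\mathcal G_n$. Put $\ell=1/16$ and $u_h=u(\cdot+he_n)$ on $B_{15/16}$, for $0\le h\le\ell$. All radii below are smaller than a fixed constant, so that the cells over which we sum or integrate lie in $B_{13/16}$.

\step1 Suppose that $w_1,w_2,w_3$ are pairwise compatible solutions. The function
\[
(w_1\vee w_2)\wedge w_3=(w_1\wedge w_3)\vee(w_2\wedge w_3)
\]
is both a minimum and a maximum of two solutions. By (C), it is a weak solution. So $w_1\vee w_2$ is compatible with $w_3$, and likewise so is $w_1\wedge w_2$. By induction, any expression built from finitely many $u_h$ with $\vee$ and $\wedge$ is a solution. This includes their order statistics.

For $0<s<1$, let $Y_s(z)$ be the $s$-quantile of $h\mapsto u_h(z)$ under the uniform probability on $[0,\ell]$. Take independent uniform samples of $h$. By the Glivenko--Cantelli and Fubini theorems, the corresponding order statistics converge a.e. to $Y_s$ whenever the monotone function $s\mapsto\int Y_s$ is continuous at $s$. So $Y_s$ is a solution for these $s$, and for all $s$ by one-sided continuity.

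For a.e. $z$, the functions $h\mapsto u_h(z)$ and $s\mapsto Y_s(z)$ have the same distribution. Thus (\ref{mv}) gives
\begin{equation}\label{same}
\frac1\ell\int_0^\ell m_v[u_h]\,dh=\int_0^1m_v[Y_s]\,ds.
\end{equation}

\step2 Shifting the sampling segment by a small $h>0$ changes a fraction $h/\ell$ of it. Hence
\[
Y_{s-h/\ell}(z)\le Y_s(z+he_n)\le Y_{s+h/\ell}(z)\qquad\hbox{in }B_{7/8}.
\]
With $g(s)=\int_{B_{7/8}}Y_s$, this gives $|D_nY_s|(B_{7/8})\le2g'(s)/\ell$ for a.e. $s$. The weights of the $Y_s$ therefore have bounded integral. Write $\rho^s=\rho_\delta[Y_s]$. By hypothesis,
\begin{equation}\label{Y1}
\int_0^1\Vol\{z\in B_{13/16}:\rho^s(z)<r\}\,ds\le Cr(r\delta)^{-\kappa}.
\end{equation}
For each dyadic $r'$, cover the points where $\rho^s\approx r'$ by halves of flat cells. By Lemma \ref{cells}(i),(iii) and (\ref{mQ}), their $m[Y_s]$-measure is at most $C(\delta^2/r')\Vol\{\rho^s<Cr'\}$. Summing over $r'\ge r/2$, with the largest radii treated together, we get
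\begin{equation}\label{Y2}
\int_0^1m[Y_s]\{z\in B_{25/32}:\rho^s(z)\ge r\}\,ds\le C\delta^2(r\delta)^{-\kappa}.
\end{equation}

\step3 We transfer (\ref{Y2}) to $u$. We claim that
\begin{equation}\label{W}
m[u]\{z\in B_{5/8}:\rho_\delta[u](z)\ge r\}\le C\delta^2(r\delta)^{-\kappa}.
\end{equation}
We may assume $\delta\le1/4$. Let $Q=z+rE(I)$, where $I$ has half-length $2\delta$, and let $H$ be the set of $h$ for which $Q$ is flat for $u_h$. For a large constant $C_0$, we first prove that
\begin{multline}\label{transfer}
\int_Hm[u_h](\tfrac12Q)\,dh\le C\int_0^1\!\!\int_Im_v[Y_s](Q\cap\{\rho^s\ge r\})\,dv\,ds\\
+\frac{C\delta^2}r\int_0^1\Vol\big(Q\cap\{Y_s\in2I\}\cap\{\rho^s<C_0r\}\big)\,ds.
\end{multline}
For $k=1,2$, let $S_k$ be the set of $s$ for which $Q\cap\{Y_s\in kI\}\cap\{\rho^s\ge C_0r\}$ has positive measure. For such $s$, consider the largest flat cell at a Lebesgue point of this set. By (\ref{comp}), its half contains $Q$. Consequently $Y_s\in2I$ a.e. in $Q$ when $s\in S_1$, and $\rho^s\ge r$ on $Q$ when $s\in S_2$.

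Suppose that $S_1$ is empty. Equality of distributions gives
\[
\ell^{-1}|H|\,\Vol(Q)\le\int_0^1\Vol(Q\cap\{Y_s\in I\})\,ds,
\]
and $\rho^s<C_0r$ a.e. on the sets on the right. So (\ref{transfer}) follows from (\ref{mQ}).

Now suppose that $s_0\in S_1$. Take a cutoff $\varphi$ supported in $Q$, equal to $1$ on $\frac12Q$, with $|b^*(w)\cdot\nabla\varphi|\le C/r$ for $w\in2I$. For $h\in H$, the measure $m_v[u_h]$ vanishes on $Q$ unless $v\in I$. By (\ref{same}), the left side of (\ref{transfer}) is thus at most
\[
\int_0^1\!\!\int_I\!\int\varphi\,dm_v[Y_s]\,dv\,ds.
\]
The values $s\in S_2$ are accounted for by the first term on the right of (\ref{transfer}). If $s\notin S_2$ and $s>s_0$, then $Y_s\ge Y_{s_0}\ge\min2I$ in $Q$. The second formula in (\ref{mv}) then gives
\[
\int\varphi\,dm_v[Y_s]\le C(\delta/r)\Vol(Q\cap\{Y_s\in2I\})\qquad(v\in I),
\]
and $\rho^s<C_0r$ a.e. on this set. For $s<s_0$ we use the first formula instead. This proves (\ref{transfer}).

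Divide (\ref{transfer}) by $\Vol(Q)$ and integrate over $z\in B_{3/4}$. Then sum over a family of windows $I$ of half-length $2\delta$, with bounded overlap, such that every window of half-length $\delta$ lies in one of them. By (\ref{Y1}) and (\ref{Y2}), the right side is at most $C\delta^2(r\delta)^{-\kappa}$.

For the left side, let $\rho_\delta[u_h](y)\ge Cr$. For one of these windows $I$ and all $z\in y+\frac r2E(I)$, the cell $Q$ is flat for $u_h$ and $y\in\frac12Q$. So the left side is at least $c\,m[u]\{y\in B_{5/8}:\rho_\delta[u](y)\ge Cr\}$. This proves (\ref{W}).

\step4 Fix $K$. Suppose that $z\in B_{1/2}$ satisfies $\rho_\delta(z)\ge r$ and $\rho_{\delta/K}(z)<\theta r$. By Lemma \ref{small} applied to a blow-up, $z$ is the center of a flat $(r,\delta)$-cell with $m(\frac12Q)\ge c_K\delta^2\Vol(Q)/r$. By Lemma \ref{cells}(i),(iv) and (\ref{W}), such points have total volume at most $C_Kr(r\delta)^{-\kappa}$.

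Since $\rho_1\ge1/2$ on $B_{1/2}$, we can sum this bound over the pairs $(\theta^ir,K^{-i})$ with $i<j$. We obtain
\[
\Vol\{z\in B_{1/2}:\rho_{K^{-j}}(z)<\theta^jr\}\le C_Kr^{1-\kappa}K^{j\kappa}.
\]
As $\theta$ does not depend on $K$, we may choose $K$ with $K^\kappa\ge1/\theta$. This gives $0$-regularity.\qed

\noindent{\bf Proof of Theorem \ref{osc}.} We argue by induction on $n$. For $n=0$ the solutions are constant. Assume the theorem for $n-1$.

\step1 Let $\mathcal G$ be the class of solutions for $b^*$ that do not depend on $z_n$. They solve the Burgers equation in one dimension less. The ellipsoid $E(I)$ projects onto the corresponding ellipsoid in that dimension. So $\mathcal G$ is $0$-regular.

Let $u$ be a solution for $b^*$ with $|D_nu|(B_1)<\infty$. By compactness, an $\eta$-bad cell satisfies $|D_nu_Q|(B_1)\ge c_\eta$. Since $A_Ie_n=\delta^ne_n$, this means
\[
|D_nu|(Q)\ge c_\eta\Vol(Q)/(r\delta^{n-1}).
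\]
By Lemma \ref{cells}(iv), the $\eta$-bad cells fill a volume at most $C_\eta r|D_nu|(B_1)$. Lemma \ref{iter} now provides the hypothesis of Lemma \ref{quant}. Hence $\mathcal G_n$ is $0$-regular.

\step2 Let $\mathcal U$ be the class of all solutions with flux in $\FF$, and define bad cells relative to $\mathcal G_n$. As $\delta\to0$, we have
\[
\delta^nA_I^{-1}\xi-(\omega\cdot\xi)e_n\to0,
\]
where $\omega$ is the last row of the inverse of the matrix with columns $b^{(k)}(\bar v)/k!$. Fix $R$ so large that $\omega\cdot\xi$ always takes every value in $[-2,2]$ for $\xi\in B_R$.

For small $\delta$, we claim that an $\eta$-bad cell satisfies
\[
\int_{B_R}\big\|\nu[u_Q,u_Q(\cdot+\delta^nA_I^{-1}\xi)]\big\|\,d\xi\ge c_\eta,
\]
where the mass is taken on the common domain. Otherwise, compactness and Fatou's lemma produce a limit of $\eta$-bad blow-ups that is compatible with almost all its translates along $e_n$, and hence with all of them. This limit lies in $\mathcal G_n$, which is impossible.

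The measure $\nu$ scales like $\sigma$ in (\ref{scale}). So the measure $\bar\nu=\int_{B_R}\nu[u,u(\cdot+r\delta^n\xi)]\,d\xi$ satisfies $\bar\nu(Q)\ge c_\eta\delta\Vol(Q)/r$ on $\eta$-bad cells. We bound $\bar\nu(B_{3/4})$ by testing (C) with a cutoff. By Lemma \ref{cells}(iv), the union of the $\eta$-bad $(r,\delta)$-cells in $B_{3/4}$ then has volume at most
\begin{equation}\label{budget}
C_\eta\,\frac r\delta\,\sup_{|h|\le Rr\delta^n}\|u(\cdot+h)-u\|_{\LL^1(B_{13/16})}.
\end{equation}

\step3 Bounding the supremum by a constant, we see from Lemma \ref{iter} that $\mathcal U$ is $1$-regular.

Suppose that $\mathcal U$ is $s$-regular. For a.e. $z$ with $\rho_\delta(z)\ge C|h|\delta^{-n}$, we have $|u(z+h)-u(z)|\le2\delta$. Therefore, for every $\kappa'>0$ and a suitable $\kappa>0$,
\[
\|u(\cdot+h)-u\|_{\LL^1(B_{13/16})}\le C\int_0^1\min\big\{1,(|h|\delta^{-n})^{1-\kappa}\delta^{-s-\kappa}\big\}\,d\delta\le C|h|^{\frac1{n+s}-\kappa'}.
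\]
Then (\ref{budget}) is at most $Cr\delta^{-s/(n+s)-n\kappa'}$. By Lemma \ref{iter}, $\mathcal U$ is $\frac s{n+s}$-regular. The iterates of $s\mapsto s/(n+s)$ starting from $1$ tend to $0$. So $\mathcal U$ is $0$-regular.\qed

\section{Estimates of the $\ve$-entropy for a class of weak solutions}

Let $\Omega_0\Subset\Omega$ be nonempty bounded open subsets of $\R^{1+d}$. For $V\ge0$, define
\[
\mathcal Q_V=\Big\{u:\Omega\to[-M,M]\ \Big|\ u\hbox{ is a weak solution of (\ref{CL})},\ \int_{-M}^MT_v[u]^+(\Omega)\,dv\le V\Big\}.
\]

\begin{theorem}\label{main}
Let $d\ge1$ and $f\in C^\infty([-M,M],\R^d)$. Assume that $\det(f'',\dots,f^{(d+1)})$ has no zero of infinite order, and let $D$ be given by (\ref{D}). There are constants $c,\ve_0>0$, and for each $\kappa>0$ a constant $C_\kappa$, such that
\[
c\,\ve^{-D}\Big(1+\frac V{\ve^2}\Big)^{d+1}\le\mathcal H_\ve\big(\mathcal Q_V\,\big|\,\LL^1(\Omega_0)\big)\le C_\kappa\,\ve^{-D-\kappa}\Big(1+\frac V{\ve^2}\Big)^{d+1}
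\]
for all $0<\ve<\ve_0$ and all $V\ge0$.
\end{theorem}

\pf We take $M=1$, $N=d+1$ and $b=(1,f')$. At every $v$ the derivatives of $b$ span $\R^N$. Otherwise some combination of the $f_i''$, and with it the determinant, would vanish to infinite order.

Let $0=k_0<k_1<\dots<k_d$ be the indices at which the span of $b(v),b'(v),\dots$ grows. In the basis $b^{(k_i)}(v)/k_i!$,
\begin{equation}\label{mono}
b_0\equiv1,\qquad b_i(v+w)=w^{k_i}(1+O(w)).
\end{equation}
By Vandermonde's formula, the determinant vanishes at $v$ to order $\sum k_i-d(d+1)/2$. Hence $D=\max_v\sum_ik_i(v)$, and $b$ has type $n=\max_vk_d(v)$. The vectors $b^{(k_i(v))}$ remain independent near $v$. By compactness of $[-1,1]$, we conclude that
\[
\Theta(I):=\delta^{-D}\,\Vol(E(I))\ge c\qquad\hbox{for every window $I$ of half-length }\delta.
\]

\medskip\noindent{\it (Upper estimate)} Let $\FF$ be the closure of the set of all fluxes $b_I$ and their rotations. For each of them, $E([-1,1])=B_1$. Given $0<\kappa<1$, fix $0<\tau<1/4$ such that
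\begin{equation}\label{tau}
(1-2\tau)(D+\kappa)\ge D+2\tau.
\end{equation}
The same inequality then holds with $1$ or $0$ in place of $D$. Put $\lambda=\min\{1/4,\Vol(B_1)/2\}$.

\step1 We first construct one step of a subdivision. A \emph{pattern} is a finite set of triples $(z_i,r_i,J_i)$, where $J_i$ is a window of half-length $1/K_i$. Given a flux, it determines cells $Q_i=z_i+r_iE(J_i)$. Write $t_i=r_i/K_i$.

We claim that there are constants $\eta,C_*>0$ and a finite list of patterns with the following property. Let $u:B_1\to[-1,1]$ have defects $(\sigma,\mu)$ for a flux in $\FF$, with $P=\sigma(B_1)+\mu(B_1)\le\eta$. Then one pattern in the list satisfies:
\begin{itemize}
\item[(a)] the $Q_i$ lie in $B_1$, the $\frac12Q_i$ cover $B_{1/2}$, and
\[
\sum_i\frac{t_i^{2\tau}}{r_i}\Vol(Q_i)\le\lambda,\qquad\sum_it_i^{2\tau}\chi_{Q_i}\le\lambda;
\]
\item[(b)] there are functions $u_i:Q_i\to J_i$, with defects $(\sigma_i,\mu)$, such that
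\[
\sum_i\|u-u_i\|_{\LL^1(Q_i)}\le P,\qquad\sum_it_i^{2\tau}\sigma_i(Q_i)\le\lambda\sigma(B_1)+C_*\mu(B_1).
\]
\end{itemize}
By compactness, it suffices to fix an entropy solution $w$ with flux $b_0\in\FF$, and to find one pattern that works for all pairs near $(b_0,w)$ with $P$ small. Indeed, finitely many such neighborhoods cover the compact set of all pairs $(b_0,w)$, and their union contains every pair with small $P$.

Let $K$ be large and $\rho=\rho_{1/(4K)}[w]$. By Theorem \ref{osc},
\[
\Vol\{z\in B_{3/4}:\rho(z)<r\}\le CK^\tau r^{1-\tau}.
\]
Let $r_*$ be small. For each $z\in B_{1/2}$ with $\rho(z)\ge r_*$, take a largest flat cell at $z$, with window $I$. Choose a window $J\supset4I\cap[-1,1]$ of half-length $1/K$. By (\ref{comp}), there is a dyadic $r\approx\rho(z)$ such that $Q^0=z+rE(J)$, computed with $b_0$, has $8Q^0$ inside that flat cell and inside $B_{3/4}$.

For each $r$, Lemma \ref{cells}(iii) selects cells $Q_i^0$ such that the $\frac14Q_i^0$ cover the centers and the $4Q_i^0$ have bounded overlap. Since $\rho\le Cr$ on these cells, their total volume is at most $CK^\tau r^{1-\tau}$. Summing over dyadic $r$, we obtain
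\begin{equation}\label{sums}
\sum_i\frac{t_i^{2\tau}}{r_i}\Vol(Q_i^0)\le CK^{-\tau},\qquad\sum_it_i^{2\tau}\chi_{4Q_i^0}\le CK^{-2\tau}.
\end{equation}

It remains to cover $B_{1/2}\cap\{\rho<r_*\}$. We use the quarters of balls of radius $cK^{-n}r_*$, centered in this set and with bounded overlap. These balls are cells with $J_i=[-1,1]$ and $K_i=1$. On them $\rho<2r_*$, by Lemma \ref{cells}(i). So they add at most $C_Kr_*^\tau$ to each sum in (\ref{sums}). Choosing $K$ large and then $r_*$ small, we make both sums as small as we wish.

For fluxes near $b_0$ we have $\frac12Q_i^0\subset Q_i\subset2Q_i^0$. This gives (a).

\step2 We prove (b). On the balls, take $u_i=u$ and $\sigma_i=\sigma$. On any other cell, $w\in I$ a.e. in $8Q_i^0$, where $I$ has center $\bar v$ and half-length $1/(4K)$. If $u$ is close to $w$ in $\LL^1$, Lemma \ref{DG} gives
\begin{equation}\label{excess}
\Vol(4Q_i^0\cap\{u\notin2I\})\le C'P^{N/(N-1)}.
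\end{equation}
Here $C'$ denotes constants that depend on the pattern. Choose levels
\[
\alpha\in\Big(\bar v-\frac1K,\bar v-\frac1{2K}\Big),\qquad\beta\in\Big(\bar v+\frac1{2K},\bar v+\frac1K\Big)
\]
at which (\ref{mass}) holds and $\mu_\alpha(B_1),\mu_\beta(B_1)\le2K\mu(B_1)$. If one of these intervals leaves $[-1,1]$, take $\alpha=-1$ or $\beta=1$ instead; note that $|T_{-1}|\le\sigma$ and $T_1=0$.

Put $u_i=(u\vee\alpha)\wedge\beta$. Then $\dv F(u_i)=T_\alpha-T_\beta$, and
\[
T_v[u_i]=T_\alpha-T_\beta\ \ (v\le\alpha),\qquad T_v[u_i]=T_v-T_\beta\ \ (\alpha<v<\beta),\qquad T_v[u_i]=0\ \ (v\ge\beta).
\]
So $u_i$ has defects $(\sigma_i,\mu)$ with $\sigma_i=\sigma+|T_\alpha|+|T_\beta|$. By (\ref{mass}) and (\ref{excess}),
\[
\sigma_i(Q_i)\le7\sigma(4Q_i^0)+8K\mu(B_1)+C'P^{N/(N-1)},\qquad\|u-u_i\|_{\LL^1(Q_i)}\le C'P^{N/(N-1)}.
\]
For small $P$, the terms $C'P^{N/(N-1)}$ add up to at most $\lambda P/2$. Together with the second bound in (\ref{sums}), this gives (b).

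\step3 We claim that there are constants $C_0,C_1$ with the following property. For every window $I$ and every $\ve>0$ there is a finite set $\mathcal A(I,\ve)\subset\LL^1(B_{1/2})$ such that
\begin{equation}\label{bits}
\log_2\mathrm{Card}\,\mathcal A(I,\ve)\le C_1\Theta(I)\,\ve^{-D-\kappa},
\end{equation}
and every $u:B_1\to[-1,1]$ with defects $(\sigma,\mu)$ for the flux $b_I$ satisfies
\begin{equation}\label{err}
\mathrm{dist}\big(u,\mathcal A(I,\ve)\big)\le C_0\big[\ve+\ve^{-\kappa}\sigma(B_1)+\ve^{-1-\kappa}\mu(B_1)\big].
\end{equation}
Fix $\ve_1<1$ so small that
\[
\ve_1^\kappa\le1/4,\qquad C_*\ve_1\le1/4,\qquad\ve_1^{-\kappa}\eta\ge\Vol(B_1),
\]
and put $C_0=1+\Vol(B_1)/\ve_1$. For $\ve\ge\ve_1$, the set $\{0\}$ works. Now let $\ve<\ve_1$, and assume the claim for all windows and all accuracies at least $2\ve$.

Consider a pattern in the list that satisfies (a) for $b_I$. Let $I_i\subset I$ be the image of $J_i$ under the increasing affine map from $[-1,1]$ onto $I$. Blowing up the cell $Q_i$ turns $b_I$ into $b_{I_i}$, up to a rotation. Put
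\[
\ve_i=\ve\,t_i^{-(1-2\tau)}.
\]
By (a) we have $t_i\le1/4$, so $\ve_i\ge2\ve$. Choose an element of each $\mathcal A(I_i,\ve_i)$, and undo the blow-up to get a function on $\frac12Q_i$. At each point of $B_{1/2}$, use the first half-cell containing that point. Let $\mathcal A(I,\ve)$ consist of $0$ and all functions obtained in this way from all such patterns.

To check (\ref{bits}), observe that
\[
\Theta(I_i)=\Theta(I)\,K_i^D\,r_i^{-N}\,\Vol(Q_i)/\Vol(B_1).
\]
By (\ref{tau}), the inequality $D\ge N-1$, and (a),
\[
\sum_i\Theta(I_i)\,\ve_i^{-D-\kappa}\le\frac{\Theta(I)\,\ve^{-D-\kappa}}{\Vol(B_1)}\sum_ir_i^{D-N}t_i^{2\tau}\Vol(Q_i)\le\frac12\,\Theta(I)\,\ve^{-D-\kappa}.
\]
The choice of the pattern costs a bounded number of bits, and $\Theta(I)\ge c$. So (\ref{bits}) holds if $C_1$ is large.

To check (\ref{err}), note that $0$ is good enough when $P>\eta$. When $P\le\eta$, use the pattern of Step 1 and apply the inductive hypothesis to the blow-ups of the $u_i$. By (\ref{scale}), the total error is at most
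\[
P+C_0\sum_i\Big[\frac{\Vol(Q_i)}{\Vol(B_1)}\frac{\ve_i}{K_i}+r_i\,\ve_i^{-\kappa}\sigma_i(Q_i)+r_iK_i\,\ve_i^{-1-\kappa}\mu(Q_i)\Big].
\]
By the definition of $\ve_i$ and (\ref{tau}),
\[
\frac{\ve_i}{K_i}=\ve\,\frac{t_i^{2\tau}}{r_i},\qquad r_i\ve_i^{-\kappa}\le\ve^{-\kappa}t_i^{2\tau},\qquad r_iK_i\ve_i^{-1-\kappa}\le\ve^{-1-\kappa}t_i^{2\tau}.
\]
So (a) and (b) bound the error by
\[
P+C_0\Big[\frac\ve2+\ve^{-\kappa}\big(\lambda\sigma(B_1)+C_*\mu(B_1)\big)+\lambda\ve^{-1-\kappa}\mu(B_1)\Big].
\]
By the choice of $\ve_1$, this implies (\ref{err}).

\step4 Let $0<\ve<1$ and $r=c\,(1+V/\ve^2)^{-1}$. Cover $\Omega_0$ by the halves of at most $Cr^{-N}$ cells $z+rE([-1,1])\subset\Omega$, with bounded overlap. Given $u\in\mathcal Q_V$, approximate each blow-up by an element of $\mathcal A([-1,1],\ve)$. Here $\sigma=0$. So (\ref{scale}) and (\ref{err}) bound the total error by
\[
C(\ve+\ve^{-1-\kappa}rV)\le C\ve^{1-\kappa}.
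\]
By (\ref{bits}), we have shown that
\[
\mathcal H_{C\ve^{1-\kappa}}\big(\mathcal Q_V\,|\,\LL^1(\Omega_0)\big)\le C\ve^{-D-\kappa}(1+V/\ve^2)^N.
\]
The constants do not depend on $V$, and $\kappa$ is arbitrary. Renaming $C\ve^{1-\kappa}$ as $\ve$ gives the upper estimate.

\medskip\noindent{\it (Lower estimate)} Take $v_0$ with $\sum k_i(v_0)=D$. Replacing $u$ by $-u$ if necessary, we may assume $v_0<1$. For small $\delta$, let $A$ be the matrix with columns $\delta^{k_i}b^{(k_i)}(v_0)/k_i!$. Then $|\det A|\approx\delta^D$. By (\ref{mono}), the flux $\tilde b(w)=A^{-1}b(v_0+\delta w)$ converges on $[0,1]$ to $(1,w^{k_1},\dots,w^{k_d})$ as $\delta\to0$. Let $\tilde F'=\tilde b$. We look for solutions of the form
\begin{equation}\label{form}
u(z)=v_0+\delta\,w\big(r^{-1}A^{-1}z\big),\qquad\dv\tilde F(w)=0,\qquad0\le w\le1.
\end{equation}

In each of the two cases below, we construct $u_\omega\in\mathcal Q_V$, indexed by $\omega\in\{0,1\}^J$, such that
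\begin{equation}\label{ham}
\|u_\omega-u_{\omega'}\|_{\LL^1(\Omega_0)}\ge\frac{c\,\delta}J\,\mathrm{Card}\{j:\omega_j\ne\omega'_j\}.
\end{equation}
By Hoeffding's inequality \cite{Ho}, at most $2^Je^{-J/8}$ strings differ from a given one in $J/4$ places or fewer. So there are at least $e^{J/8}$ strings that pairwise differ in more than $J/4$ places. Taking $\delta$ to be a large multiple of $\ve$, we obtain $\mathcal H_\ve\ge cJ$.

\step1 We first construct entropy solutions with $J\approx\delta^{-D}$. This suffices when $V\le C\delta^2$. Take $r=1$. The first coordinate of $A^{-1}z$ is $t$, and $\Omega$ lies in a slab $t_0<t<t_0+T$.

At time $t_0$, let $w$ be a sum of characteristic functions of unit balls, centered at points of $R\mathbb Z^d$ and switched on or off by $\omega$. The speeds of $\tilde b$ are bounded. So, for $R=C(1+T)$, each bump stays in its own lattice cube up to time $t_0+T$ and conserves its mass.

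In the original variables, these cubes sweep out disjoint tubes parallel to $b(v_0)$. Their cross-sections have diameter $O(\delta)$ and volume comparable to $\delta^D$. There are $J\approx\delta^{-D}$ tubes that stay in $\Omega_0$ throughout a fixed time interval. Using only their bits gives (\ref{ham}).

\step2 Now let $V\ge C\delta^2$, with $C$ large. The three points $p_j=\tilde F(j/2)$, $j=0,1,2$, are uniformly noncollinear, because $w^{k_1+1}$ is strictly convex. Let $\bar p$ be their barycenter. After a linear change of coordinates, bounded together with its inverse, we have coordinates $(y,y')\in\R^2\times\R^{d-1}$ in which
\[
p_j-\bar p=(\nabla^\perp l_j,0),\qquad l_0=y_1,\quad l_1=y_2,\quad l_2=-y_1-y_2.
\]
Put $g=\max_jl_j$. Given bits $\omega_k$, $k\in\mathbb Z^2$, that vanish outside $(2\mathbb Z)^2$, define
\[
U_\omega(y)=\min_{k\in\mathbb Z^2}\big\{g(y-k)+\omega_k/2\big\}.
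\]
This function is Lipschitz and piecewise affine, with a bounded number of pieces in each unit square. Its gradient takes only the values $\nabla l_j$. Set $w=j/2$ where $\nabla U_\omega=\nabla l_j$. Use an independent array $\omega$ on each unit lattice cube of the variable $y'$.

The field $\tilde F(w)=\bar p+(\nabla^\perp U_\omega,0)$ is divergence free. The interfaces of $w$ have bounded area per unit cube, and so each $T_v[w]$ has bounded mass per unit cube. By scaling, the function (\ref{form}) has entropy production at most $C\delta^2/r$ in $\Omega$. It therefore belongs to $\mathcal Q_V$ for $r=C\delta^2/V$. By our assumption on $V$, this radius is smaller than a constant of our choice.

Since $g\ge1$ on $\mathbb Z^2\setminus\{0\}$, we have $U_\omega(k)=\omega_k/2$ at lattice points. Suppose that $\omega_k\ne\omega_k'$. Then the uniformly Lipschitz function $U_\omega-U_{\omega'}$ equals $\pm1/2$ at $k$ and $0$ at $k+(1,0)$. By the Poincar\'e inequality, its gradient has $\LL^1$ norm at least $c$ on $k+(-1,1)^2$.

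These squares are disjoint. Their products with the unit cubes in $y'$ correspond to blocks of volume comparable to $r^N\delta^D$ and diameter $O(r)$ in the original variables. Use the bits of the blocks contained in $\Omega_0$, and set the others to zero. This gives (\ref{ham}) with
\[
J\approx r^{-N}\delta^{-D}\approx\delta^{-D}(V/\delta^2)^{d+1},
\]
and completes the proof.\qed

\begin{remark}\rm
The case $V=0$ also gives the result at a fixed time. Let $S_T$ be the Kruzhkov semigroup, and let $T,L>0$. Then
\[
c\,\ve^{-D}\le\mathcal H_\ve\big(\{S_Tu_0:\|u_0\|_\infty\le M\}\ \big|\ \LL^1([0,L]^d)\big)\le C_\kappa\ve^{-D-\kappa}.
\]
Indeed, by the local $\LL^1$ contraction \cite{Kr}, the distance at time $T$ is controlled by the distance on $(T/2,T)$ times a larger cube. The lower bound is Step 1 of the lower estimate, evaluated at time $T$.
\end{remark}

\begin{remark}\rm
The lower bound in Theorem \ref{main} has no loss. The proof does not decide whether the factor $\ve^{-\kappa}$ can be removed from the upper bound.
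\end{remark}

\begin{thebibliography}{99}\small
\bibitem{ABC} F. Ancona, A. Basti and F. Camilli, Kolmogorov $\ve$-entropy of numerical solutions for scalar conservation laws with convex flux, arXiv:2605.07427.
\bibitem{ACN} F. Ancona, P. Cannarsa and K. T. Nguyen, Quantitative compactness estimates for Hamilton--Jacobi equations, \emph{Arch. Ration. Mech. Anal.} 219 (2016).
\bibitem{AGN1} F. Ancona, O. Glass and K. T. Nguyen, Lower compactness estimates for scalar balance laws, \emph{Comm. Pure Appl. Math.} 65 (2012).
\bibitem{AGN2} F. Ancona, O. Glass and K. T. Nguyen, On Kolmogorov entropy compactness estimates for scalar conservation laws without uniform convexity, \emph{SIAM J. Math. Anal.} 51 (2019).
\bibitem{BBMN} G. Bellettini, L. Bertini, M. Mariani and M. Novaga, $\Gamma$-entropy cost for scalar conservation laws, \emph{Arch. Ration. Mech. Anal.} 195 (2010).
\bibitem{BDN} S. Bianchini, P. Dutta and K. T. Nguyen, Metric entropy for Hamilton--Jacobi equation with uniformly directionally convex Hamiltonian, arXiv:2012.10577.
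\bibitem{BN} S. Bianchini and K. T. Nguyen, Compactness estimates for solutions to Hamilton--Jacobi equations with general strictly convex Hamiltonians, arXiv:2612.27011.
\bibitem{Br} Y. Brenier, $L^2$ formulation of multidimensional scalar conservation laws, \emph{Arch. Ration. Mech. Anal.} 193 (2009).
\bibitem{CDN} R. Capuani, P. Dutta and K. T. Nguyen, Metric entropy for functions of bounded total generalized variation, arXiv:1912.00219.
\bibitem{CHJ} C. Cheverry, R. Harb and S. Junca, Supercritical geometric optics for multidimensional scalar conservation laws, arXiv:2610.35034.
\bibitem{DG} C. De Lellis and F. Golse, A quantitative compactness estimate for scalar conservation laws, \emph{Comm. Pure Appl. Math.} 58 (2005).
\bibitem{DOW} C. De Lellis, F. Otto and M. Westdickenberg, Structure of entropy solutions for multi-dimensional scalar conservation laws, \emph{Arch. Ration. Mech. Anal.} 170 (2003).
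\bibitem{DW} C. De Lellis and M. Westdickenberg, On the optimality of velocity averaging lemmas, \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 20 (2003).
\bibitem{DN} P. Dutta and K. T. Nguyen, Covering numbers for bounded variation functions, arXiv:1805.09883.
\bibitem{GP} F. Golse and B. Perthame, Optimal regularizing effect for scalar conservation laws, \emph{Rev. Mat. Iberoam.} 29 (2013).
\bibitem{Ho} W. Hoeffding, Probability inequalities for sums of bounded random variables, \emph{J. Amer. Statist. Assoc.} 58 (1963).
\bibitem{Ju} S. Junca, High frequency waves and the maximal smoothing effect for nonlinear scalar conservation laws, \emph{SIAM J. Math. Anal.} 46 (2014).
\bibitem{KT} A. N. Kolmogorov and V. M. Tikhomirov, $\ve$-entropy and $\ve$-capacity of sets in functional spaces, \emph{Uspekhi Mat. Nauk} 14 (1959).
\bibitem{Kr} S. N. Kruzhkov, First order quasilinear equations in several independent variables, \emph{Math. USSR Sb.} 10 (1970).
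\bibitem{Lax} P. D. Lax, Accuracy and resolution in the computation of solutions of linear and nonlinear equations, in \emph{Recent Advances in Numerical Analysis}, Academic Press, 1978.
\bibitem{LPT} P.-L. Lions, B. Perthame and E. Tadmor, A kinetic formulation of multidimensional scalar conservation laws and related equations, \emph{J. Amer. Math. Soc.} 7 (1994).
\bibitem{Ma} E. Marconi, On the structure of weak solutions to scalar conservation laws with finite entropy production, arXiv:1909.07257.
\bibitem{Se} D. Serre, Divergence-free positive symmetric tensors and fluid dynamics, \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 35 (2018).
\bibitem{SS} D. Serre and L. Silvestre, Multi-dimensional Burgers equation with unbounded initial data: well-posedness and dispersive estimates, \emph{Arch. Ration. Mech. Anal.} 234 (2019).
\bibitem{Si} L. Silvestre, Oscillation properties of scalar conservation laws, \emph{Comm. Pure Appl. Math.} 72 (2019); arXiv:1708.03401.
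\bibitem{TT} E. Tadmor and T. Tao, Velocity averaging, kinetic formulations, and regularizing effects in quasi-linear PDEs, \emph{Comm. Pure Appl. Math.} 60 (2007).
\end{thebibliography}
\end{document}
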